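# The quotients E\*\*/E of Banach spaces with a uniformly monotone bifunction are exactly the superreflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal methods for equilibrium problems in a uniformly convex space rely on a regularizing bifunction that is uniformly monotone on bounded sets. We determine how far from reflexive a Banach space $E$ with such a bifunction can be, as measured by $E^{**}/E$. Our bifunctions are continuous, vanish on the diagonal and are convex in the second variable. If one of them is uniformly pseudo-monotone on a nonempty open set, with any modulus, then $E^{**}/E$ is superreflexive. Conversely, every superreflexive space is isomorphic to $E^{**}/E$ for some space $E$ carrying a uniformly monotone bifunction of power type.

## 1. INTRODUCTION

Consider a real Banach space $E$, a bifunction $f:E\times E\to\mathbb R$, and a multivalued mapping $K$ with nonempty closed convex values. The quasi-equilibrium problem asks for $x^*\in K(x^*)$ satisfying
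$$f(x^*,y)\ge 0,\qquad \forall y\in K(x^*).\tag{1.1}$$
For constant $K$ this is the equilibrium problem of Blum and Oettli [2]. Mohammadi and Zamani Eskandani [11] approximate solutions of (1.1) by a proximal point method whose main step has the form
$$f(z_k,y)+\lambda_k\langle y-z_k,Jz_k-Jy_k\rangle\ge0,\qquad\forall y\in K(x_k),\tag{1.2}$$
where $J$ is the duality mapping. They take $E$ uniformly convex and uniformly smooth, which makes the regularizing bifunction $\langle y-x,Jx\rangle$ continuous and uniformly monotone on bounded sets. One of their strong convergence results also assumes that $f$ is strongly pseudo-monotone. This raises the question of what the existence of such a bifunction forces on the space.

For gradients the answer is classical. A continuous convex function with a uniformly monotone subdifferential on a ball exists if and only if $E$ is superreflexive [3, 8]. The bifunctions of equilibrium theory, however, need not come from a potential. We show that for them superreflexivity passes from $E$ to the quotient $E^{**}/E$. For bifunctions that are continuous, zero on the diagonal and convex in the second variable, we prove the following.

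* If $E$ carries a bifunction that is uniformly pseudo-monotone on a nonempty open set, then $E^{**}/E$ is superreflexive. No rate is assumed for the modulus. The same holds if $E$ carries a uniformly monotone operator whose domain has an interior point.
* Every superreflexive space occurs, up to isomorphism, as such a quotient. One can even have $f(x,y)+f(y,x)\le-\|x-y\|^q$ on all of $E$, for a suitable finite $q$.

For comparison, without a condition on $E$, every weakly compactly generated space occurs as $E^{**}/E$ [5]. Our result classifies the quotients. We do not classify the spaces $E$ themselves, and we make no claim about convergence of the proximal iteration in nonreflexive spaces.

We use several earlier ideas. Higher degrees of nonreflexivity and $k$-structures are due to Davis, Johnson and Lindenstrauss [6]. Lemma 2 adapts the averaging method of Brunel and Sucheston [4] to two variables. Testing against a symmetric random walk is in the spirit of Ball's Markov cotype [1]; the companion property, nontrivial Markov type, was recently shown to force superreflexivity of the space itself [12]. Our spaces are vector-valued versions of the interpolation spaces of Pisier and Xu [14]. The expression underlying (4.4), a convex function multiplied by a nonnegative weight, also appears in Sherman's regularizer [16].

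Section 2 collects the facts we need about Banach spaces. Section 3 proves that the quotient is superreflexive, and Section 4 proves the converse.

## 2. PRELIMINARIES

We write $B_E$ for the closed unit ball and $\langle x,x^*\rangle$ for the value of $x^*\in E^*$ at $x\in E$. A space $X$ is *finitely representable* in $E$ if its finite-dimensional subspaces embed in $E$ with distortion arbitrarily close to one. A space is *superreflexive* if every Banach space finitely representable in it is reflexive.

**Proposition 1** ([9] for i; [13], [7, Chapter IV] and [17] for ii). *Let $Z$ be a Banach space.*

*i) If $Z$ is not superreflexive, then for every $n$ there are $z_1,\dots,z_n\in B_Z$ and $z_1^*,\dots,z_n^*\in B_{Z^*}$ such that $\langle z_j,z_l^*\rangle$ equals $1/2$ for $j\le l$ and $0$ for $j>l$.*

*ii) If $Z$ is superreflexive, there are $p\ge2$, $c>0$ and an equivalent uniformly smooth norm $|\cdot|$ such that $b=|\cdot|^p$ satisfies*
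$$b(z')-b(z)-\langle z'-z,\nabla b(z)\rangle\ge c|z'-z|^p,\qquad\forall z,z'\in Z.\tag{2.1}$$

**Proposition 2** (Helly; see [10]). *Let $X$ be a Banach space and $x^{**}\in X^{**}$ with $\|x^{**}\|<R$. For each finite subset of $X^*$ there is $x\in X$ with $\|x\|<R$ that agrees with $x^{**}$ on this subset.*

**Proposition 3** ([2]). *Let $K$ be a nonempty weakly compact convex subset of a Banach space. Let $G:K\times K\to\mathbb R$ be norm continuous, zero on the diagonal and convex in its second variable, with $G(x,y)+G(y,x)\le0$. Then some $x\in K$ satisfies $G(x,y)\ge0$ for all $y\in K$.*

We keep the labels of [11] for the following conditions.

* **B1:** $f$ vanishes on the diagonal.
* **B2:** $f$ is continuous on $E\times E$.
* **B3:** $f$ is convex in its second variable.

**Definition 1.** A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. A bifunction $f$ is *uniformly monotone* on a set $C$ if, for some modulus $\omega$,
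$$f(x,y)+f(y,x)\le-\omega(\|x-y\|),\qquad\forall x,y\in C.$$
It is *uniformly pseudo-monotone* on $C$ if, for some modulus $\omega$ and all $x,y\in C$,
$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\omega(\|x-y\|).$$
A possibly multivalued operator from $E$ to $E^*$ is *uniformly monotone* if, for some modulus $\omega$, one has $\langle x-y,x^*-y^*\rangle\ge\omega(\|x-y\|)$ on its graph.

Uniform monotonicity implies uniform pseudo-monotonicity. Replacing $\omega(t)$ by $\int_0^{\min(t,1)}\omega$, we may always take $\omega$ continuous.

**Definition 2** (cf. [6]). The space $E$ has a *local 2-structure* if there is $\theta>0$ such that, for every $n$, there are $x_{ij}^n\in B_E$ and $x_{kl}^{n*}\in B_{E^*}$, $1\le i,j,k,l\le n$, with
$$\langle x^n_{ij},x^{n*}_{kl}\rangle=\begin{cases}\theta,& i\le k\text{ and }j\le l,\\0,&\text{otherwise.}\end{cases}\tag{2.2}$$

The next fact is a finite form of an argument in [6].

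**Proposition 4.** *If $X$ is finitely representable in $E$ and $X^{**}/X$ is not superreflexive, then $E$ has a local 2-structure.*

*Proof.* Fix $n$ and apply Proposition 1(i) to $X^{**}/X$. Lift each $z_j$ to $\zeta_j\in X^{**}$ with $\|\zeta_j\|<2$, and regard $z_l^*$ as an element of $X^{***}$ that vanishes on $X$.

For $k=n,n-1,\dots,1$, use Proposition 2 twice. First choose $y_{kl}^*\in X^*$ of norm less than $2$ that agrees with $z_l^*$ on all $\zeta_j$ and on all previously chosen $y_{ij}$, $i>k$. Then choose $y_{kj}\in X$ of norm less than $2$ that agrees with $\zeta_j$ on all $y^*_{k'l}$, $k'\ge k$.

Now $\langle y_{ij},y_{kl}^*\rangle$ equals $0$ for $i>k$ and $\langle z_j,z_l^*\rangle$ for $i\le k$. Thus $X$ satisfies (2.2) with $\theta=1/8$. Finite representability and the Hahn–Banach theorem give (2.2) in $E$ with $\theta=1/16$. ∎

## 3. UNIFORM PSEUDO-MONOTONICITY AND SUPERREFLEXIVITY

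We show in this section that uniform pseudo-monotonicity excludes local 2-structures. Such a structure allows us to represent probability measures on the circle in a way that almost respects homeomorphisms. Three involutions of the circle then give a contradiction.

**Lemma 1.** *Assume one of the following.*

*(a) Some bifunction on $E$ satisfies B1–B3 and is uniformly pseudo-monotone on a nonempty open set.*

*(b) Some uniformly monotone operator from $E$ to $E^*$ has a domain with nonempty interior.*

*Then there are a mapping $A:B_E\to B_{E^*}$ and a continuous modulus $\omega$ such that*
$$\min\{\langle y-x,Ax\rangle,\langle x-y,Ay\rangle\}\le-\omega(\|x-y\|),\qquad\forall x,y\in B_E.\tag{3.1}$$

*Proof.* In case (a), let $\omega_0$ be the modulus of $f$. By B1 and B2, the open set contains a ball $B=x_0+2rB_E$ such that $f\le1$ on $B\times B$. For $x\in x_0+rB_E$ choose a subgradient $A_1x$ of $f(x,\cdot)$ at $x$. Then $\langle y-x,A_1x\rangle\le f(x,y)$, so $\|A_1x\|\le1/r$.

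Let $z$ be the midpoint of $x,y\in x_0+rB_E$. After exchanging $x$ and $y$ if necessary, $\langle y-z,A_1z\rangle\ge0$. Hence $f(z,y)\ge0$, and
$$\langle x-y,A_1y\rangle\le2f(y,z)\le-2\omega_0(\|x-y\|/2).$$
Take $Ax=rA_1(x_0+rx)$.

In case (b), a monotone operator is bounded near each interior point of its domain [15]. For a selection on a small ball, the minimum in (3.1) is at most half the sum of its two entries. Translation and rescaling give (3.1). ∎

Let $\mathcal M$ be the space of finitely supported signed measures on $\mathbb R^2$, with total variation norm $\|\cdot\|_1$. Put
$$F_\mu(s,t)=\mu\big((-\infty,s]\times(-\infty,t]\big).$$
For $\alpha,\beta:\mathbb R\to\mathbb R$, let $(\alpha,\beta)\mu$ be the image of $\mu$ under $(s,t)\mapsto(\alpha(s),\beta(t))$. We abbreviate $(h,h)\mu$ to $h\mu$.

**Lemma 2.** *Suppose that (2.2) and (3.1) hold. Then $\mathcal M$ has a norm $\|\cdot\|_*$ with the following properties.*

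*i) $\theta\sup|F_\mu|\le\|\mu\|_*\le\|\mu\|_1$.*

*ii) $\|(\alpha,\beta)\mu\|_*\le\|\mu\|_*$ for nondecreasing $\alpha,\beta$, with equality for increasing homeomorphisms.*

*iii) If $\|\mu\|_*<1$, there is a linear functional $\Lambda$ of norm at most one on $(\mathcal M,\|\cdot\|_*)$ such that, for every increasing homeomorphism $h$ of $\mathbb R$,*
$$\min\{\Lambda(h\mu-\mu),\Lambda(h^{-1}\mu-\mu)\}\le-\omega(\|h\mu-\mu\|_*).\tag{3.2}$$

*Proof.* Extend $A$ by zero outside $B_E$, and fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For $\mu$ supported in a grid $\{s_1<\dots<s_m\}\times\{t_1<\dots<t_m\}$, put
$$x(\mu)=\sum_{k,l}\mu(\{(s_k,t_l)\})\,x^n_{i_kj_l}.$$
This vector depends on the integers $i_1,\dots,i_m,j_1,\dots,j_m\le n$. Write
$$\operatorname{Lim}=\lim_{i_1}\cdots\lim_{i_m}\lim_{j_1}\cdots\lim_{j_m}\lim_n,$$
with every limit taken along $\mathcal U$. This is a limit along an ultrafilter concentrated on increasing tuples. Using a common grid for $\mu$ and $\nu$, define
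$$\|\mu\|_0=\operatorname{Lim}\|x(\mu)\|,\qquad a_0(\mu,\nu)=\operatorname{Lim}\langle x(\nu),Ax(\mu)\rangle.$$

Enlarging the grid only inserts unused variables, so these quantities are well defined. They depend only on the ordered arrays of masses, and hence are invariant under pairs of increasing homeomorphisms. By (2.2), $\|\cdot\|_0$ is a norm satisfying (i). Moreover, $a_0(\mu,\cdot)$ is linear, $|a_0(\mu,\nu)|\le\|\nu\|_0$, and (3.1) gives
$$\min\{a_0(\mu,\nu-\mu),a_0(\nu,\mu-\nu)\}\le-\omega(\|\mu-\nu\|_0)\tag{3.3}$$
whenever $\|\mu\|_0,\|\nu\|_0<1$.

Let $\mu^N$ be obtained by spreading each atom $(s,t)$ of $\mu$ uniformly over the points $(s+k\varepsilon,t+l\varepsilon)$, $1\le k,l\le N$. For fixed $N$, the numbers $\|\mu^N\|_0$ and $a_0(\mu^N,\nu^N)$ do not depend on $\varepsilon>0$ once it is small. Define
$$\|\mu\|_*=\lim_{N\to\mathcal U}\|\mu^N\|_0,\qquad a(\mu,\nu)=\lim_{N\to\mathcal U}a_0(\mu^N,\nu^N).$$
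Since $\sup|F_{\mu^N}|\ge\sup|F_\mu|$, this pair inherits all the properties listed above. Put $\Lambda=a(\mu,\cdot)$. Invariance gives $a(h\mu,\mu-h\mu)=\Lambda(h^{-1}\mu-\mu)$, so (3.3) with $\nu=h\mu$ proves (iii).

For (ii), attach to each distinct value $v$ among the $\alpha(s_k)$ an independent random integer $\kappa_v$, uniform in $\{1,\dots,N\}$. Set
$$\alpha'(s_k)=\alpha(s_k)+(\kappa_{\alpha(s_k)}+k)\varepsilon.$$
Define $\beta'$ in the same way, independently. For small $\varepsilon$ both maps are strictly increasing on the grid, so $\|(\alpha',\beta')\mu\|_0=\|\mu\|_0$. The expectation of $(\alpha',\beta')\mu$ differs from $((\alpha,\beta)\mu)^N$ by at most $4m\|\mu\|_1/N$ in total variation. By convexity of the norm,
$$\|(\alpha,\beta)\mu\|_*\le\|\mu\|_0.$$
For each $N$, the measure $(\alpha,\beta)\mu$ is also an image of $\mu^N$ under a pair of nondecreasing maps. Therefore $\|(\alpha,\beta)\mu\|_*\le\|\mu^N\|_0$ for every $N$, which proves (ii). ∎

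For an interval $I=[s,s')$, let
$$\sigma_I=(\delta_s-\delta_{s'})\otimes(\delta_s-\delta_{s'}).$$
Then $F_{\sigma_I}$ is the indicator of $I\times I$, and $\|\sigma_I\|_*\le4$. Put
$$\varphi(T)=\Big\|\sum_{k=1}^T\sigma_{[k,k+1)}\Big\|_*.$$

We need one consequence of Lemma 2(ii). Suppose that $F_\mu$ has bounded support, that $s_1<\dots<s_T$ and $t_1<\dots<t_T$, and that $F_\mu(s_k,t_l)=0$ for $k\ne l$. Then
$$\Big\|\sum_{k=1}^TF_\mu(s_k,t_k)\,\sigma_{[k,k+1)}\Big\|_*\le\|\mu\|_*.\tag{3.4}$$
Indeed, the measure on the left is $(\alpha,\beta)\mu$ for $\alpha(s)=1+\#\{k:s_k<s\}$ and $\beta(t)=1+\#\{k:t_k<t\}$.

**Lemma 3.** *Under the assumptions of Lemma 2, $\varphi$ is unbounded.*

*Proof.* Suppose that $\varphi\le M$. Apply (3.4) to $\sum_{k=1}^{2T+1}\sigma_{[k,k+1)}$, with $s_k=2k$ and $t_k\in\{2k,2k+1\}$. It shows that every subsum of $\sum_{k=1}^T\sigma_{[k,k+1)}$ has norm at most $M$. By invariance, $\|\sum_k\sigma_{I_k}\|_*\le M$ for every finite family of disjoint intervals $I_k$.

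Take $I_k=[3k,3k+1)$ and $\mu=\frac1{2M}\sum_{k=1}^T\sigma_{I_k}$. Let $h_k$ be an increasing homeomorphism that is the identity outside $(3k,3k+3)$ and sends $3k+1$ to $3k+2$. Lemma 2(i) gives $\|h_k\mu-\mu\|_*\ge\theta/(2M)$. By (3.2), there are signs $\epsilon_k$ with
$$\Lambda(h_k^{\epsilon_k}\mu-\mu)\le-\omega(\theta/(2M)).$$
On the other hand,
$$\sum_{k=1}^T(h_k^{\epsilon_k}\mu-\mu)=\frac1{2M}\Big(\sum_k\sigma_{h_k^{\epsilon_k}(I_k)}-\sum_k\sigma_{I_k}\Big)$$
has norm at most one. Thus $T\omega(\theta/(2M))\le1$ for all $T$, which is impossible. ∎

**Theorem 1.** *Let $E$ be a Banach space satisfying (a) or (b) of Lemma 1. Then $E$ has no local 2-structure. Consequently $E^{**}/E$ is superreflexive, and so is $X^{**}/X$ for every Banach space $X$ finitely representable in $E$.*

*Proof.* By Proposition 4, it suffices to prove the first assertion. Suppose that $E$ has a local 2-structure, so that Lemmas 2 and 3 apply.

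Let $h_0$ be the increasing homeomorphism that is affine on $[0,1/3]$ and on $[1/3,1]$ and satisfies
$$h_0(0)=1/3,\qquad h_0(1/3)=1,\qquad h_0(s+1)=h_0(s)+1.$$
Put $h_j(s)=h_0(s-j/3)+j/3$ for $j=0,1,2$. Then
$$h_j(h_j(s))=s+1,\qquad s<h_j(s)<s+1.\tag{3.5}$$
Identify $\mathbb R/\mathbb Z$ with $(0,1]$. The map $h_j$ induces an involution $\bar h_j$ of $(0,1]$ that exchanges the arc $L_j=(j/3,(j+1)/3]$ with its complement.

For measures on $(0,1]$, set $R\nu=\frac13\sum_j\bar h_j\nu$. Fix integers $N,T\ge1$ and take the finitely supported probability measure
$$\nu=\frac1N\sum_{k=0}^{N-1}R^k\delta_1.$$
It satisfies $\|R\nu-\nu\|_1\le2/N$.

For $r\in\mathbb R$ and a finitely supported signed measure $\rho$ on $(0,1]$, define
$$D_r=\sum_{k=0}^{3T-1}\sigma_{[r+k,r+k+1)},\qquad D(\rho)=\sum_r\rho(\{r\})D_r.$$
We have
$$\|D_r\|_*=\varphi(3T)\le3\varphi(T),\qquad\|D_{r+1}-D_r\|_*\le8,\qquad h_j^{\pm1}D_r=D_{h_j^{\pm1}(r)}.\tag{3.6}$$
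Put
$$\mu=\frac{D(\nu)}{4\varphi(T)},\qquad\mu_j=\frac{D(\bar h_j\nu)}{4\varphi(T)},\qquad\eta=\frac2{\varphi(T)}.$$
Then $\|\mu\|_*\le3/4$ and
$$\Big\|\sum_{j=0}^2(\mu_j-\mu)\Big\|_*\le\frac94\|R\nu-\nu\|_1\le\frac5N.\tag{3.7}$$

For $r\in(0,1]$, (3.5) shows that each of $h_j(r)$ and $h_j^{-1}(r)$ differs from $\bar h_j(r)$ by $-1$, $0$ or $1$. Hence (3.6) gives $\|h_j^{\pm1}\mu-\mu_j\|_*\le\eta$ for both signs. Let $\Lambda$ be the functional attached to $\mu$ in Lemma 2(iii). By (3.2),
$$\Lambda(\mu_j-\mu)\le\eta-\omega\big((\|\mu_j-\mu\|_*-\eta)_+\big),\qquad j=0,1,2.\tag{3.8}$$

The three arcs partition $(0,1]$, so we can choose $j$ with $\nu(L_j)\le1/3$. Then
$$(\bar h_j\nu-\nu)(L_j)=1-2\nu(L_j)\ge1/3.$$
For $0\le k<T$, let $s_k=3k+(j+1)/3$ and $t_k=3k+1+j/3$. For $r\in(0,1]$, the number $F_{D_r}(s_k,t_k)$ equals $1$ if $r\in L_j$ and $0$ otherwise. For $k\ne l$ we have $|s_k-t_l|>1$, so $F_{D_r}(s_k,t_l)=0$. Thus (3.4) yields
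$$\|\mu_j-\mu\|_*\ge\frac{\varphi(T)/3}{4\varphi(T)}=\frac1{12}.$$

If $\eta\le1/24$, adding the three inequalities (3.8) and using (3.7) gives
$$\omega(1/24)\le3\eta+5/N.$$
By Lemma 3, the right side can be made arbitrarily small. This is a contradiction. ∎

**Example 1.** If neither $X$ nor $Y$ is superreflexive, the completion of $X\otimes Y$ in any reasonable crossnorm has a local 2-structure: take tensor products of the systems in Proposition 1(i). Such a space satisfies neither (a) nor (b).

The reflexive space $(\sum_n\ell_1^n)_{\ell_2}$ also has a local 2-structure, given by the unit vectors of $\ell_1^{n^2}$. So superreflexivity of $E^{**}/E$ does not by itself imply (a) for a given space $E$.

## 4. CONSTRUCTION OF UNIFORMLY MONOTONE BIFUNCTIONS

We now show that Theorem 1 gives the only restriction on the quotient. Fix a superreflexive space $Z$, take $|\cdot|$, $p$ and $b$ from Proposition 1(ii), and let $q>p+1$. The letters $c$ and $C$, with or without subscripts, denote positive constants depending only on these data.

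For a sequence $u=(u(i))_{i\ge1}$ in $Z$, put
$$u(0)=0,\qquad\Delta_iu=u(i)-u(i-1),\qquad V(u)=\sum_{i\ge1}|\Delta_iu|.$$
Let $E_0$ be the space of finitely supported sequences. A *decomposition* of $u\in E_0$ is a family $U=(u_j)_{j\in\mathbb Z}$ in $E_0$, with finitely many nonzero members, such that $u=\sum_ju_j$ and $\|u_j\|_\infty\le2^j$. Define
$$\mathcal E(U)=\sum_j2^{j(q-1)}V(u_j),\qquad\Phi(u)=\inf_U\mathcal E(U),\qquad\|u\|=\inf\{t>0:\Phi(u/t)\le1\}.$$

The function $\Phi$ is even and convex, and a shift of the index $j$ shows that $\Phi(2u)=2^q\Phi(u)$. Therefore
$$2^{-q}\|u\|^q\le\Phi(u)\le2^q\|u\|^q.\tag{4.1}$$
If $\mathcal E(U)\le2$, then
$$\|u_j\|_\infty\le\min\{2^j,2^{1-j(q-1)}\},\tag{4.2}$$
and the right side is summable over $j$. Also, $V(u)\le1$ implies $\Phi(u)\le1$. Hence
$$c\|u\|_\infty\le\|u\|\le V(u).\tag{4.3}$$

Let $E$ be the completion of $E_0$, and let $E_n$ be the subspace of sequences supported in $[1,n]$. By (4.3), $E_n$ is isomorphic to $Z^n$ and is therefore reflexive.

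**Lemma 4.** *The quotient $E^{**}/E$ is isomorphic to $Z$.*

*Proof.* On $E_0$, multiplication by the indicator of an interval increases neither $V$ nor $\|\cdot\|_\infty$. Thus the coordinate projections $P_n:E\to E_n$ and $I-P_n$ are contractions. For the same reason, $\Phi(\sum_kv_k)\le\sum_k\Phi(v_k)$ when the $v_k$ are supported in disjoint intervals. By (4.1), a sum of $m$ such unit vectors has norm at most $4m^{1/q}$.

No bounded functional can therefore stay above a positive constant on an infinite sequence of successive unit blocks. It follows that $P_n^*x^*\to x^*$ for every $x^*\in E^*$. Since $E_n$ is reflexive, the vectors $P_n^{**}x^{**}$ lie in $E_n$, and they converge weak\* to $x^{**}$. Together with weak\* compactness, this identifies $E^{**}$ with
$$\{u\in Z^{\mathbb N}:\sup_n\|P_nu\|<\infty\}.$$
The subspace $E$ consists of those $u$ for which $(P_nu)$ converges in norm.

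Let $\sup_n\|P_nu\|<1$. Choose decompositions of $P_nu$ with $\mathcal E\le2$, and take their coordinatewise weak limits along a free ultrafilter. By (4.2) and weak lower semicontinuity, we obtain sequences $u_j$ that satisfy (4.2) and
$$u=\sum_ju_j,\qquad\sum_j2^{j(q-1)}V(u_j)\le2.$$
Each $u_j$ has finite variation and hence a limit $z_j\in Z$. So $\ell(u)=\lim_iu(i)=\sum_jz_j$ exists, and $|\ell(u)|\le C$. This defines a bounded operator $\ell:E^{**}\to Z$ that vanishes on $E$. It is onto, because constant sequences belong to $E^{**}$ by (4.3).

Suppose now that $\ell(u)=0$. For $m<n$,
$$(P_n-P_m)u=\sum_j\mathbf 1_{(m,n]}(u_j-z_j),$$
and the series converges in $E_n$. Its $j$-th term has supremum norm at most $2^{j+1}$ and variation at most $3\sum_{i>m}|\Delta_iu_j|$. Applying (4.1) to one half of each finite partial sum gives
$$\|(P_n-P_m)u\|^q\le C\sum_j2^{j(q-1)}\sum_{i>m}|\Delta_iu_j|.$$
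The right side tends to zero as $m\to\infty$. Thus $u\in E$, and $\ker\ell=E$. ∎

We next define a bifunction on decompositions. For $a,a',\xi,\xi'\in Z$ with $|a|,|a'|\le r$, put
$$\gamma_r(a,\xi;a',\xi')=\langle a'-a,\nabla b(a)\rangle|\xi|+(2r^p-b(a))(|\xi'|-|\xi|).\tag{4.4}$$
For decompositions $U=(u_j)$ and $U'=(u_j')$, let
$$G(U,U')=\sum_j2^{j(q-1-p)}\sum_{i\ge1}\ \sum_{k\in\{i-1,i\}}\gamma_{2^j}\big(u_j(k),\Delta_iu_j;\,u_j'(k),\Delta_iu_j'\big).$$
Then $G(U,U)=0$, and $G(U,\cdot)$ is convex because $2r^p-b(a)\ge0$.

**Lemma 5.** *If $U$ and $U'$ are decompositions of $x$ and $y$, then*
$$G(U,U')\le4\mathcal E(U'),\qquad G(U,U')+G(U',U)\le-c\|x-y\|^q.$$

*Proof.* Convexity gives $b(a)+\langle a'-a,\nabla b(a)\rangle\le b(a')\le r^p$. Hence $\gamma_r\le2r^p|\xi'|$, which proves the first inequality.

Let $d(z',z)$ denote the left side of (2.1). Collecting the coefficients of $|\xi|$ and $|\xi'|$, we find
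$$\begin{aligned}\gamma_r(a,\xi;a',\xi')+\gamma_r(a',\xi';a,\xi)&=-d(a',a)|\xi|-d(a,a')|\xi'|\\&\le-c|a-a'|^p|\xi-\xi'|.\end{aligned}$$
Put $w_j=u_j-u_j'$ and
$$W(w)=\sum_i\big(|w(i-1)|^p+|w(i)|^p\big)|\Delta_iw|,\qquad\Gamma=\sum_j2^{j(q-1-p)}W(w_j).$$
Then $G(U,U')+G(U',U)\le-c\Gamma$. It remains to prove that $\|\sum_jw_j\|^q\le C\Gamma$.

Let $\tau_k$ be the radial retraction of $Z$ onto $2^kB_Z$, which is $2$-Lipschitz. The map $\psi_k=\tau_{k+1}-\tau_k$ is $4$-Lipschitz, is bounded by $2^k$, and vanishes on $2^kB_Z$. Consequently
$$2^{kp}\,V(\psi_k\circ w)\le4W(w).$$
For $m\ge0$, set $y_m=\sum_j\psi_{j-m}\circ w_j$. This sum is a decomposition of $y_m$, indexed by $j-m$, so
$$\Phi(y_m)\le4\cdot2^{-m(q-1-p)}\,\Gamma.$$
Since $\|w_j\|_\infty\le2^{j+1}$, telescoping gives $\sum_jw_j=\sum_{m\ge0}y_m$, with convergence in some $E_n$. As $q>p+1$, (4.1) yields
$$\|x-y\|\le\sum_{m\ge0}\|y_m\|\le C\Gamma^{1/q}.\qquad∎$$

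To pass from decompositions to points, we solve an equilibrium problem whose constraint set moves with the point.

**Lemma 6.** *There is a mapping $A:E_0\to E^*$ such that, for all $x,y\in E_0$,*
$$\|Ax\|\le C\|x\|^{q-1},\qquad\langle x-y,Ax-Ay\rangle\ge c_0\|x-y\|^q.\tag{4.5}$$

*Proof.* Let $K_n(x)$ consist of the decompositions of $x$ with all $u_j\in E_n$ and with $u_j=0$ for $|j|>n$. This is a weakly compact convex subset of $E_n^{2n+1}$. For each $x\in E_0$ it is nonempty when $n$ is large. The bifunction $G$ is continuous on it, because $\nabla b$ is continuous.

By Lemma 5 and Proposition 3, we can choose $U_n(x)\in K_n(x)$ with $G(U_n(x),U')\ge0$ for all $U'\in K_n(x)$. Whenever $K_n(x)$ and $K_n(y)$ are nonempty, put
$$f_n(x,y)=\inf_{U'\in K_n(y)}G(U_n(x),U').$$
This is finite, and $f_n(x,x)=0$. It is convex in $y$, since the graph of $K_n$ is convex. Lemma 5 gives
$$f_n(x,y)+f_n(y,x)\le-c_0\|x-y\|^q,\qquad\limsup_nf_n(x,y)\le4\Phi(y).$$
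Convexity also gives $f_n(x,y)\ge-f_n(x,2x-y)$ for large $n$.

Hence the limit $f_\infty$ of $f_n$ along a free ultrafilter is finite on $E_0\times E_0$. The function $f_\infty(x,\cdot)$ is convex, vanishes at $x$ and is bounded above by $C\|\cdot\|^q$. It is therefore continuous and has a subgradient $Ax\in E^*$ at $x$:
$$\langle y-x,Ax\rangle\le f_\infty(x,y)\le C\|y\|^q.$$
Taking $\|y-x\|=\|x\|$, or letting $y\to0$ when $x=0$, gives the first part of (4.5). The second follows from $f_\infty(x,y)+f_\infty(y,x)\le-c_0\|x-y\|^q$. ∎

**Theorem 2.** *Let $Z$ be superreflexive, let $p$ be as in Proposition 1(ii), and let $q>p+1$. There are a Banach space $E$ with $E^{**}/E$ isomorphic to $Z$ and a bifunction $g$ on $E$ that satisfies B1–B3, is Lipschitz on bounded sets, and obeys*
$$g(x,y)+g(y,x)\le-\|x-y\|^q,\qquad\forall x,y\in E.$$

*Proof.* Take $E$ and $A$ from Lemmas 4 and 6. Put $\pi(x,z)=(\|x\|+\|z\|)^{q-1}\|x-z\|$, and note that $\pi(x,z)\ge\|x-z\|^q$. For a constant $M>0$ to be chosen, define
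$$g(x,y)=\sup_{z\in E_0}\{\langle y-x,Az\rangle-M\pi(x,z)\},\qquad x,y\in E.$$

If $x$ and $y$ stay in a bounded set, (4.5) shows that the expression in braces tends uniformly to $-\infty$ as $\|z\|\to\infty$. The supremum can then be restricted to a bounded set of $z$, for which these expressions are uniformly Lipschitz in $(x,y)$. So $g$ is finite and Lipschitz on bounded sets. It is convex in $y$, and $g(x,x)=0$ because $E_0$ is dense in $E$.

For $z,z'\in E_0$, (4.5) gives $\|Az-Az'\|\le C(\|z\|^{q-1}+\|z-z'\|^{q-1})$. By Young's inequality,
$$\|x-z\|\,\|Az-Az'\|\le\frac{c_0}4\|z-z'\|^q+C_1\pi(x,z).$$
The symmetric estimate holds for $\|y-z'\|\,\|Az-Az'\|$. Therefore
$$\begin{aligned}\langle y-x,Az-Az'\rangle&\le-c_0\|z-z'\|^q+(\|x-z\|+\|y-z'\|)\|Az-Az'\|\\&\le-\frac{c_0}2\|z-z'\|^q+C_1\big(\pi(x,z)+\pi(y,z')\big).\end{aligned}$$
With $M=C_1+c_0/2$, we obtain
$$\begin{aligned}g(x,y)+g(y,x)&\le-\frac{c_0}2\inf_{z,z'}\big(\|x-z\|^q+\|z-z'\|^q+\|z'-y\|^q\big)\\&\le-\frac{c_0}2\,3^{1-q}\|x-y\|^q.\end{aligned}$$
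Multiplying $g$ by a constant finishes the proof. ∎

**Theorem 3.** *For a real Banach space $Z$, the following are equivalent.*

*i) $Z$ is superreflexive.*

*ii) $Z$ is isomorphic to $E^{**}/E$, where $E$ carries a bifunction that satisfies B1–B3 and is uniformly monotone on $E$ with modulus $t^q$ for some finite $q$.*

*iii) $Z$ is isomorphic to $E^{**}/E$, where $E$ carries a bifunction that satisfies B1–B3 and is uniformly pseudo-monotone on a nonempty open set.*

*iv) $Z$ is isomorphic to $E^{**}/E$, where $E$ carries a uniformly monotone operator whose domain has nonempty interior.*

*Proof.* Theorem 2 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. For (ii)⇒(iv), assign to each $x$ a subgradient of $g(x,\cdot)$ at $x$, where $g$ is the bifunction in (ii). By Theorem 1, each of (iii) and (iv) implies (i). ∎

**Example 2.** The bifunction $g$ of Theorem 2 gives a stable analogue of the step (1.2). Let $f$ be monotone, Lipschitz on bounded sets, and satisfy B1–B3. For $\lambda>0$ and $\xi\in E^*$, put
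$$\tilde f(z,y)=f(z,y)+\lambda\big(g(z,y)-\langle y-z,\xi\rangle\big).$$
By Proposition 3 and uniform monotonicity, $\tilde f$ has exactly one equilibrium $z_K$ on each nonempty weakly compact convex set $K$.

Suppose that two such sets $K$ and $K'$ lie in a ball on which $\tilde f$ is $L$-Lipschitz. Both $\tilde f(z_K,z_{K'})$ and $\tilde f(z_{K'},z_K)$ are then at least $-L\,d_H(K,K')$, where $d_H$ is the Hausdorff distance. Hence
$$\lambda\|z_K-z_{K'}\|^q\le2L\,d_H(K,K').$$
So the regularized step depends Hölder continuously on the constraint set, although $E$ is not reflexive when $Z\ne\{0\}$.

We do not know whether every Banach space without a local 2-structure carries a uniformly monotone operator on its unit ball.
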